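# On mode testing and long-range dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-range dependence alters both the size and the limit of the empirical process. We show that it does not alter the null limits of three standard tests for unimodality. Suppose the marginal density is smooth, with a nondegenerate mode as its only turning point in a compact interval, and that the tests use the observations in that interval. Then the dip, excess mass and critical bandwidth have the same limit laws as under independence. This holds for linear processes with arbitrary square-summable coefficients, for ergodic Markov chains, and for increasing transformations of either, provided the conditional densities are smooth. No mixing rate is needed. For nondeterministic Gaussian series with correlations tending to zero, and under a tail condition, the dip may be computed from the whole sample. Ergodicity and smoothness alone give only the rate $(n^{-1}\log n)^{3/5}$ for the dip, and the logarithm cannot be removed. Power, unlike level, is affected by memory. For nondeterministic Gaussian series with correlations asymptotic to a multiple of $k^{-\alpha}$, $0<\alpha<1$, the local departures of Cheng and Hall are detected at size $\max(n^{-3/5},n^{-3\alpha/2})$, and not below it.

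*AMS classification:* primary 62G10; secondary 62M10, 60F17

*Keywords:* Bandwidth test; Coupling; Dip test; Excess mass test; Linear process; Local alternative; Long memory; Markov chain

## 1. Introduction

Evidence of multimodality is often sought in time series, where a second mode suggests a second regime. The usual tools, however, were designed for independent data. They include the bandwidth test of Silverman (1981), the dip test of Hartigan and Hartigan (1985) and the excess mass test of Müller and Sawitzki (1991). The dip $D(\widehat F)$ is the uniform distance from the empirical distribution function $\widehat F$ to the class of unimodal distribution functions. Extending a theorem of Kiefer and Wolfowitz (1976), Cheng and Hall (1998a) proved that for a random $n$-sample from a regular density $f$ with mode $x_0$,

$$n^{3/5}D(\widehat F)\to C(F)Z,\qquad C(F)=\{f(x_0)^3/|f''(x_0)|\}^{1/5},\tag{1.1}$$

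in distribution, the law of $Z$ being free of $F$. Mammen et al. (1992) had obtained the corresponding result for the bandwidth test. Such limits underlie the calibrations of Cheng and Hall (1998b) and Hall and York (2001).

Chan and Tong (2004) studied the bandwidth test for weakly dependent data. Under strong dependence there is reason to expect a breakdown. For a Gaussian series with correlations of size $k^{-\alpha}$, where $0<\alpha<1$, the error $\widehat F-F$ is of size $n^{-\alpha/2}$ and its limit is not a Brownian bridge (Dehling and Taqqu, 1989; see Ho and Hsing, 1996, for linear processes). Sufficiently long memory also changes the behaviour of kernel estimators (Hall and Hart, 1990; Wu and Mielniczuk, 2002) and of order-restricted estimators (Anevski and Hössjer, 2006).

We shall prove that (1.1) nevertheless persists, with the same constant and the same $Z$, for every nondeterministic stationary Gaussian series whose correlations tend to zero, however slowly. On compact intervals the same is true for large classes of linear and Markov processes with smooth conditional densities, and for all three tests.

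Like Wu and Mielniczuk (2002), we split $\widehat F$ into an average of conditional distribution functions and a martingale. The average is smooth and unimodal, but its mode $x_n$ is random. The tests respond to the martingale within a distance of order $n^{-1/5}$ from $x_n$. Under long memory $x_n$ may be much further than this from $x_0$, and it is determined by the same data as the martingale. Limit theorems at a fixed point then do not apply. The difficulty is genuine: we construct an ergodic series that steers $x_n$ to places where the martingale is atypical, and for which (1.1) fails.

Our method is to redraw the observations near $x_n$ in a way that renews the martingale, scarcely moves $x_n$, and scarcely changes the law of the series. It adapts the splitting device of Nummelin (1978), and is in the spirit of the contrast between noise sensitivity and noise stability drawn by Benjamini et al. (1999).

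Results for the dip are given in Section 2. Section 3 treats the other two tests and describes power, which in the Gaussian case changes abruptly at $\alpha=2/5$. Proofs are in Section 4.

## 2. The dip test, and persistence of (1.1)

Let $\{\xi_i\}$ be a stationary sequence adapted to a filtration $\{\mathscr F_i\}$, with marginal distribution function $G$ and density $g$. Write $g_i$ for the conditional density of $\xi_i$ given $\mathscr F_{i-1}$. Assume that

$$\begin{gathered}\{(\xi_i,g_i)\}\text{ is stationary and ergodic, } g>0,\text{ and the functions } g_i''\\ \text{have a nonrandom bound and a nonrandom modulus of continuity.}\end{gathered}\tag{2.1}$$

We observe $X_i=F^{-1}\{G(\xi_i)\}$ for $1\le i\le n$. Thus $\{\xi_i\}$ determines the dependence and $F$ is the marginal distribution. Taking $F=G$ gives the series itself. We consider two kinds of dependence.

**(A)** Here $\xi_i=\varepsilon_i+Y_i$ and $Y_i=\Gamma(\varepsilon_{i-1},\varepsilon_{i-2},\ldots;V_i)$. The $\varepsilon_i$ are independent with density $q$, and $\{V_i\}$ is stationary, ergodic and independent of them. We let $\mathscr F_i$ be generated by all the $V_j$ and by $\varepsilon_j$ for $j\le i$, so that $g_i=q(\cdot-Y_i)$. Whenever $e$ and $\tilde e$ differ in finitely many places,

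$$|\Gamma(e;v)-\Gamma(\tilde e;v)|\le\sum_k\Big|\sum_j a_{kj}(e_j-\tilde e_j)\Big|,\qquad\text{where }\ \sum_k\Big(\sum_j a_{kj}^2\Big)^{1/2}<\infty.\tag{2.2}$$

**(B)** Here $\{\xi_i\}$ is a Markov chain with transition density $p(x,y)$, so that $g_i=p(\xi_{i-1},\cdot)$. The derivatives $\partial p/\partial x$ and $\partial^2p/\partial x\,\partial y$ are bounded and continuous, and $\int|\partial p/\partial x|\,dy$ is bounded.

With a single value of $k$, (2.2) covers every convergent series $Y_i=V_i+\sum_{j\ge1}a_j\varepsilon_{i-j}$ with $\sum a_j^2<\infty$. It also covers Lipschitz functions of several such series. Neither (A) nor (B) involves a mixing rate.

Fix a compact interval $\mathscr I$, and assume that

$$\begin{gathered}f=F'\text{ is positive and has two continuous derivatives near }\mathscr I;\\ \text{the only zero of } f'\text{ in }\mathscr I\text{ is an interior point }x_0,\text{ and }f''(x_0)<0.\end{gathered}\tag{2.3}$$

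Let $D_{\mathscr I}$ be the dip of the observations lying in $\mathscr I$, multiplied by the proportion of the sample that they represent.

**Theorem 2.1** (Dip test). *Assume* (2.1), (2.3), *and either* (A) *or* (B). *Then $n^{3/5}D_{\mathscr I}\to C(F)Z$ in distribution.*

No estimate of the dependence is needed to apply this result. By (4.1) and (4.2) below, a normal kernel estimator with $h\to0$ and $nh^5/\log n\to\infty$ is consistent for $f$ and $f''$, uniformly near $x_0$. Hence $C(F)$ may be estimated as for independent data, and the resulting test has asymptotically correct level.

In the Gaussian case the interval may be dispensed with. Recall that a series is nondeterministic if its one-step prediction error has positive variance.

**Theorem 2.2.** *Let $\{\xi_i\}$ be a nondeterministic stationary Gaussian sequence whose correlations tend to zero. Suppose $f$ vanishes outside an open interval, possibly unbounded, and satisfies* (2.3) *on every sufficiently large compact subinterval. Suppose also that*

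$$\liminf F(1-F)|f'|/f^2>0\quad\text{at both ends of the interval.}\tag{2.4}$$

*Then* (1.1) *holds.*

The conditions on $f$ hold for the normal, Student and lognormal laws, and for gamma and beta laws with shape parameters exceeding 1.

Some structure beyond (2.1) is essential, as our next result shows.

**Theorem 2.3.** *Under* (2.1) *and* (2.3) *alone, $D_{\mathscr I}=O\{(n^{-1}\log n)^{3/5}\}$ with probability one. There is a series satisfying* (2.1), (2.3) *and all of* (A) *except* (2.2), *with $F=G$, normal $\varepsilon_i$ and bounded $Y_i$, such that for some $a>0$,*

$$\limsup_{n\to\infty}P\{D_{\mathscr I}\ge a(n^{-1}\log n)^{3/5}\}>0.$$

## 3. Level and power of excess mass and bandwidth tests

For a function $A$ and an interval $I=(s,t]$, put $A(I)=A(t)-A(s)$ and $H_\lambda(I)=A(I)-\lambda(t-s)$. Let $E_m(\lambda)$ be the supremum of $\sum H_\lambda(I_j)$ over $m$ disjoint intervals, possibly empty. The excess mass of $A$ is $\sup_\lambda\{E_2(\lambda)-E_1(\lambda)\}$. It equals

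$$\Delta(A)=\sup_\lambda\ \sup_{I_1<I_2<I_3}\ \min\{H_\lambda(I_1),-H_\lambda(I_2),H_\lambda(I_3)\},\tag{3.1}$$

where the three intervals are disjoint and ordered from left to right. Indeed, two intervals can be reduced to one by deleting either or by filling the gap, which gives one inequality. For the other, any interval misses $I_1$, misses $I_3$ or contains $I_2$, and we may accordingly add $I_1$, add $I_3$ or remove $I_2$.

Let $\Delta_n$ be the excess mass of $\widehat F$ on $\mathscr I$. By Theorem 3.1 of Cheng and Hall (1998a), excess mass is twice the dip for every data set, so $\Delta_n=2D_{\mathscr I}$.

Let $K_h$ be the $N(0,h^2)$ density, and put

$$\hat f(x\,|\,h)=n^{-1}\sum_{X_i\in\mathscr I}K_h(x-X_i).$$

There is a value $\hat h_{\rm crit}$ such that $\hat f(\cdot\,|\,h)$ is unimodal precisely when $h\ge\hat h_{\rm crit}$ (Silverman, 1981). Write $\eta=n^{-1/5}$. For independent data, $\hat h_{\rm crit}/\eta\to C'(F)Z'$ in distribution, where $C'(F)=\{f(x_0)/f''(x_0)^2\}^{1/5}$ and the law of $Z'$ is free of $F$ (Mammen et al., 1992).

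We use the local alternatives of Cheng and Hall (1998a), but allow them any width $b=b_n\to0$. Let $\Psi$ have compact support and three continuous derivatives, and put

$$F_n(x)=F(x)+b^3\Psi\{(x-x_0)/b\},\qquad X_i=F_n^{-1}\{G(\xi_i)\}.\tag{3.2}$$

The departure from $F$ is of size $b^3$, and $b=0$ denotes the null hypothesis. With $\Theta(y)=\Psi(y)+\frac16f''(x_0)y^3$, the perturbation creates a second mode if

$$\Theta''(y_1)<0<\Theta''(y_2)\quad\text{for some }y_1<y_2.\tag{3.3}$$

Dependence affects power through a single random variable. Let $\bar g=n^{-1}\sum_{i\le n}g_i$, with distribution function $\bar G$. Put $T=G^{-1}\circ F$, $\bar F=\bar G\circ T$ and $\bar f=\bar F'$. Define $x_n$ to be the smallest maximiser of $\bar f$ on $\mathscr I$, and let

$$m_n=\max(\eta,|x_n-x_0|).$$

Finally, with $W$ a standard two-sided Wiener process, define

$$A_{c,d}(y)=f(x_0)^{1/2}W(y)+\tfrac16f''(x_0)y^3+c^3\Psi\{(y+d)/c\}.$$

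**Theorem 3.1.** *Assume* (2.1), (2.3), *and either* (A) *or* (B), *and let the data be given by* (3.2).

(a) *If $b/m_n\to0$ in probability, and in particular under the null hypothesis, then $\Delta_n/\eta^3\to2C(F)Z$ and $\hat h_{\rm crit}/\eta\to C'(F)Z'$ in distribution.*

(b) *If $b=c\eta$ with $c>0$, and $(x_n-x_0)/\eta$ converges in distribution to a random variable $d$, then $\Delta_n/\eta^3\to\Delta(A_{c,d})$ in distribution, and for each $u>0$,*

$$P(\hat h_{\rm crit}>\eta u)\to P\{(K_u*A_{c,d})''\text{ has more than one zero}\}.$$

*Here $W$ is independent of $d$.*

(c) *If $b/m_n\to\infty$ in probability and* (3.3) *holds, then $\Delta_n/\eta^3$ and $\hat h_{\rm crit}/\eta$ tend to infinity in probability.*

*Under the conditions of Theorem 2.2, the statements about $\Delta_n$ also hold for $2D(\widehat F)$.*

Thus all three tests detect the departures (3.2) at size $m_n^3$ and not below it. When $d=0$ their limiting powers are those for independent data. The next theorem makes $m_n$ explicit under Gaussian long memory. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z_0=T(x_0)$.

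**Theorem 3.2** (Long memory). *Assume* (2.3). *Let $\{\xi_i\}$ be a nondeterministic stationary standard Gaussian sequence with correlations $r_k\sim\beta k^{-\alpha}$, where $\beta>0$ and $0<\alpha<1$. Then*

$$n^{\alpha/2}(x_n-x_0)\to N(0,\tau^2),\qquad\tau^2=\frac{2\beta}{(1-\alpha)(2-\alpha)}\,\frac{f(x_0)^4}{\phi(z_0)^2f''(x_0)^2}.\tag{3.4}$$

*Suppose in addition that the spectral density is at least a positive multiple of $|t|^{\alpha-1}$ on $[-\pi,\pi]$, and that $b=o(n^{-\alpha/2})$. Then there are distributions $F_n^\dagger$, with densities unimodal on $\mathscr I$, such that the total variation distance between the laws of $(X_1,\ldots,X_n)$ under $F_n$ and under $F_n^\dagger$ tends to zero.*

For $\alpha>2/5$, therefore, neither level nor power is affected in the limit. For $\alpha=2/5$, power is an average over a normal displacement $d$ of the perturbation. For $\alpha<2/5$, power against departures of size $n^{-3/5}$ falls to the level of the test, and the detectable size becomes $n^{-3\alpha/2}$. Under the spectral condition, which fractional Gaussian noise satisfies, this loss cannot be avoided by any test that keeps its level uniformly over densities unimodal on $\mathscr I$.

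## 4. Technical arguments

We give four lemmas and then prove the theorems. The letter $C$ denotes a generic positive constant, and "the series" means $(\xi_i,g_i)_{1\le i\le n}$.

Since $g_i$ is a density with bounded second derivative, $g_i$ and $g_i'$ are also uniformly bounded. By the ergodic theorem and equicontinuity, with probability one $\bar g\to g$ in $C^2$ on compact sets. Hence, with probability one,

$$\bar f\to f\text{ in }C^2(\mathscr I),\qquad x_n\to x_0,\qquad C^{-1}\le-\bar f'(x)/(x-x_n)\le C\ \text{ on }\mathscr I.\tag{4.1}$$

The last bounds hold whenever $\bar f$ is in a certain fixed $C^2$ neighbourhood of $f$. They imply that, on this neighbourhood, $x_n$ is a Lipschitz function of $\bar g$ for the $C^1$ norm on $T(\mathscr I)$. A real Lipschitz function on a subset of a metric space extends to the whole space. Altering $x_n$ only outside the neighbourhood, we may therefore suppose that $x_n\in\mathscr I$ and $z_n=T(x_n)$ are everywhere Lipschitz in $\bar g$.

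We use the inequality of Freedman (1975). If a martingale $S$ starts at 0, has increments bounded by $B$ and has predictable variation $V$, then $P(|S|\ge x,V\le v)\le2\exp[-x^2/\{2(v+Bx)\}]$.

**Lemma 4.1.** *Let $a_i$ and $b_i$ be adapted, nondecreasing random functions from $\mathbb R$ to $[0,1]$. Suppose their conditional means $\bar a_i,\bar b_i$, given the past, are Lipschitz with a fixed constant. Let $v(s,t)$ be the sum over $i\le n$ of the conditional means of $\{a_i(t)-b_i(s)\}^2$. With probability $1-O(n^{-2})$, for all $s,t\in[-n,n]$,*

$$\Big|\sum_{i\le n}\{a_i(t)-\bar a_i(t)-b_i(s)+\bar b_i(s)\}\Big|\le C\{v(s,t)\log n\}^{1/2}+C\log n.$$

**Proof.** Apply Freedman's inequality for $s,t$ on a grid of mesh $1/n$, and for $v=1,2,4,\ldots$ up to $2n$. By monotonicity, the sum at any other $(s,t)$ lies within $O(1)$ of the range of its values at neighbouring grid points. Moving to such a point changes $v(s,t)$ by $O(1)$. □

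Let $M$ be the empirical distribution function of the $\xi_i$, minus $\bar G$. The lemma shows that with probability $1-O(n^{-2})$, for all intervals $I\subset[-n,n]$,

$$|M(I)|\le C\{\bar G(I)\,n^{-1}\log n\}^{1/2}+Cn^{-1}\log n.\tag{4.2}$$

Next we redraw the observations in a fixed window. Put $w=n^{-1/6}$ and $J=(z-2w,z+2w]$.

**Lemma 4.2.** *Assume* (2.1) *and either* (A) *or* (B). *For each $z$ we may construct a copy of the series, indicated by asterisks, an integer $N\le n$, and independent uniform variables $U_1,U_2,\ldots$ on $J$ that are independent of the original series and $N$, with the following property. With probability $1-O(n^{-2})$, uniformly for $z$ in a bounded set,*

$$\|\bar g^*-\bar g\|_{C^1}\le Cn^{-6/25},\qquad|N/(4nw)-\bar g(z)|\le Cw,\tag{4.3}$$

*and for all intervals $I\subset J$,*

$$\Big|M^*(I)-\frac1n\sum_{k\le N}\Big\{1(U_k\in I)-\frac{|I|}{4w}\Big\}\Big|\le C\eta^3n^{-1/60}(\log n)^{1/2}\Big(1+\frac{|I|}{\eta}\Big).\tag{4.4}$$

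**Proof.** Using auxiliary randomisation we shall mark some of the times $1\le i\le n$ at which $\xi_i\in J$. Let $\chi_i$ indicate a mark, and put $N=\sum\chi_i$. Let $\tilde\xi_i=U_k$ if $i$ is the $k$th marked time, and $\tilde\xi_i=\xi_i$ at unmarked times.

*Case* (A). If $\xi_i\in J$, mark $i$ with probability $\inf_Jg_i/g_i(\xi_i)$. Enlarge the past to include earlier marks and replacements. Given the past and a mark at $i$, both $\xi_i$ and $\tilde\xi_i$ are uniform on $J$. So $\tilde\xi_i$ has conditional density $g_i$ given the past, and $\varepsilon_i^*=\tilde\xi_i-Y_i$ has conditional density $q$. Consequently $(\varepsilon^*,V)$ has the law of $(\varepsilon,V)$. Define $Y_i^*$ and $\xi_i^*$ from $(\varepsilon^*,V)$ as in (A).

We first bound $\rho=n^{-1}\sum_{i\le n}|Y_i^*-Y_i|$. The variables $\delta_i=\varepsilon_i^*-\varepsilon_i$ are martingale differences. They are bounded by $4w$, are nonzero with conditional probability at most $Cw$, and vanish for $i\le0$. Suppose $\sum a_j^2=1$, fix $r\ge1$, and consider

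$$n^{-1}\sum_{i\le n}\Big|\sum_ja_j\delta_{i-j}\Big|.$$

The coefficients with $|a_j|>w^{1/2}$ have absolute sum at most $w^{-1/2}$, so they contribute at most $4w^{1/2}N/n$. This has $L^r$ norm $O(w^{3/2})$, since $N$ is stochastically smaller than a binomial $(n,Cw)$ variable. For each $i$, the other coefficients give a martingale with increments at most $4w^{3/2}$ and predictable variation at most $Cw^3$. By Freedman's inequality its $L^r$ norm is also $O(w^{3/2})$.

Hence (2.2) gives $\|\rho\|_r=O(n^{-1/4})$. Taking $r=200$, we have $\rho\le n^{-6/25}$ with probability $1-O(n^{-2})$. The first part of (4.3) follows.

Let $\tilde M$ be the empirical distribution function of the $\tilde\xi_i$, minus $\bar G$. Apply Lemma 4.1 to $1(\varepsilon_i^*+Y_i^*\le t)$ and $1(\varepsilon_i^*+Y_i\le t)$, for which $v(t,t)\le Cn\rho$. We obtain

$$\sup_J|M^*-\tilde M|\le C\eta^3n^{-1/50}(\log n)^{1/2}.$$

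So it suffices to prove (4.4) for $\tilde M$.

Let $\pi_i\le Cw$ be the conditional mean of $\chi_i$. The $i$th term of $n\tilde M(I)$ is

$$\chi_i\Big\{1(\tilde\xi_i\in I)-\frac{|I|}{4w}\Big\}+(\chi_i-\pi_i)\frac{|I|}{4w}+R_i(I),\tag{4.5}$$

where $R_i(I)$ is $1(\xi_i\in I,\chi_i=0)$ minus its conditional mean. Since $g_i$ is Lipschitz,

$$\sum_{i\le n}P(\xi_i\in J,\ \chi_i=0\,|\,\text{past})\le Cnw^2.\tag{4.6}$$

Lemma 4.1 now gives

$$\Big|\sum(\chi_i-\pi_i)\Big|\le C(nw\log n)^{1/2},\qquad\Big|\sum R_i(I)\Big|\le C(nw^2\log n)^{1/2}.$$

Also $\sum\pi_i=4nw\{\bar g(z)+O(w)\}$. These facts prove the second part of (4.3). They also prove (4.4), because $n^{-1/2}=\eta^{5/2}$, $(\eta/w)^{1/2}=n^{-1/60}$ and $w\eta^{-1/2}=n^{-1/15}$.

*Case* (B). If $\xi_i\in J$ and $\xi_{i-1},\xi_{i+1}\notin J$, mark $i$ with probability

$$\frac{\inf_{x\in J}p(\xi_{i-1},x)}{p(\xi_{i-1},\xi_i)}\cdot\frac{\inf_{x\in J}p(x,\xi_{i+1})}{p(\xi_i,\xi_{i+1})}.$$

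The joint density of $\xi_0,\ldots,\xi_{n+1}$ and the marks is constant on $J$ as a function of each marked value. Given the marks and the unmarked values, the marked values are thus independent and uniform. Taking $\xi^*=\tilde\xi$, we see that $(\xi^*,\chi)$ has the law of $(\xi,\chi)$.

For either chain, let the past at time $i$ consist of its values up to time $i-1$ and the marks up to time $i-2$. Given the past and a mark at $i$, the value at time $i$ is uniform on $J$. So the $i$th term of $nM^*(I)$ has the form (4.5).

For $x\in J$ we have

$$\int\Big\{p(x,y)-\inf_Jp(\cdot,y)\Big\}\,dy\le\int_J\int|\partial p/\partial x|\,dy\,dx\le Cw.$$

As $p$ is bounded and Lipschitz in $y$, the $i$th term of (4.6) is therefore at most $Cw^2+Cw1(\xi_{i-1}\in J)$. By (4.2), then, (4.6) holds for both chains with probability $1-O(n^{-2})$.

The $i$th term of (4.5) is determined by the past at time $i+2$, so Lemma 4.1 applies to even and odd $i$ separately. This gives (4.4) and the second part of (4.3) as before. Finally, $\|\bar g^*-\bar g\|_{C^1}\le CwN/n\le Cw^2$. □

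The main step is to place the window at the random point $z_n$.

**Lemma 4.3.** *Assume the conditions of Theorem 2.1. For each $n$ the series may be constructed together with a standard two-sided Wiener process $W$, and a variable $x_n^\circ$ independent of $W$, so that $x_n-x_n^\circ=o_p(\eta)$ and*

$$\sup_{|y|\le n^{1/200}}\big|\eta^{-3}\{M(z_n+\eta y)-M(z_n)\}-s_nW(y)\big|\to0\tag{4.7}$$

*in probability, where $s_n\to g(z_0)^{1/2}$ in probability.*

**Proof.** Let $\kappa(t)=w^{-1}(1-|t|/w)_+$. Carry out the construction of Lemma 4.2 at a random point $z$, where $z-z_n$ has density $\kappa$ and is independent of the series and the auxiliary variables. Since $\kappa\le1/w$ and $z$ is bounded, the probability that (4.3), (4.4) or the starred form of (4.2) fails is $O(n^{-2}/w)=o(1)$.

The starred series no longer has exactly the right law. To compare the two laws, let $\mathscr S$ be the original series, $\mathscr S_z^*$ the starred series for a fixed $z$, and $z_n^*$ the version of $z_n$ computed from $\mathscr S_z^*$. For any measurable function $\Lambda$ bounded by 1,

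$$E\Lambda(\mathscr S)=\int E\{\Lambda(\mathscr S)\kappa(z-z_n)\}\,dz=\int E\{\Lambda(\mathscr S_z^*)\kappa(z-z_n^*)\}\,dz.$$

On the other hand, the mean of $\Lambda$ for the starred series at the random point is

$$\int E\{\Lambda(\mathscr S_z^*)\kappa(z-z_n)\}\,dz.$$

When (4.3) holds, $|z_n^*-z_n|\le Cn^{-6/25}=o(w)$, and so

$$|\kappa(z-z_n^*)-\kappa(z-z_n)|\le Cn^{-6/25}w^{-2}\,1(|z-z_n|\le2w).$$

The two means thus differ by $O(n^{-6/25}/w)=o(1)$, uniformly in $\Lambda$. The starred series is therefore within $o(1)$ of the correct law in total variation.

Given the original series, $z$ and $N$, the variables $U_k^0=(U_k-z+2w)/(4w)$ are independent and uniform on $[0,1]$. By Komlós et al. (1975) we may construct a Wiener process $W_0$, independent of the conditioning variables, with

$$\sup_{0\le t\le1}\Big|\sum_{k\le N}\{1(U_k^0\le t)-t\}-N^{1/2}\{W_0(t)-tW_0(1)\}\Big|=O_p(\log n).$$

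Extend $W_0$ to the line. Put $t_n=(z_n-z+2w)/(4w)\in[\frac14,\frac34]$, $s_n^2=N/(4nw)$ and

$$W(y)=(4w/\eta)^{1/2}\big[W_0\{t_n+\eta y/(4w)\}-W_0(t_n)\big].$$

Then $W$ is a standard Wiener process independent of the original series, and $s_n^2\to g(z_0)$ by (4.3). By (4.4), uniformly in $|y|\le n^{1/200}$,

$$\eta^{-3}\{M^*(z_n+\eta y)-M^*(z_n)\}=s_nW(y)+O_p\{n^{1/200-1/60}(\log n)^{1/2}\}.$$

By (4.2), replacing $z_n$ by $z_n^*$ changes the left side by $O_p\{n^{-1/50}(\log n)^{1/2}\}$.

The assertions therefore hold for the starred series, with $x_n^\circ$ equal to the $x_n$ of the original one. By the total variation bound, there is a series with exactly the right law that agrees with the starred series with probability tending to 1. □

The last lemma is deterministic. Given $y$ and $y'$, write $l=|y-y'|$ and $R=\max(|y|,|y'|)$.

**Lemma 4.4.** *Let $A_n=B_n+W_n$ be defined on intervals whose endpoints tend to $\pm\infty$. Suppose that, on compact sets, $B_n\to B$ in $C^2$ and $W_n\to W_\infty$ uniformly. Suppose also that for constants $C$, $L_0$ and $Q$,*

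$$C^{-1}\le-B_n''(y)/y\le C\quad\text{for }|y|\ge L_0,\tag{4.8}$$

$$|W_n(y)-W_n(y')|\le Q(1+R)^{1/8}(l^{1/3}+l)+o(1)\quad\text{uniformly in }y,y'.\tag{4.9}$$

*Then $\Delta(A_n)\to\Delta(B+W_\infty)<\infty$.*

**Proof.** Let $\Delta^L$ denote (3.1) with the intervals confined to $[-L,L]$. It is continuous for the uniform norm. So it suffices to show that, given $\epsilon>0$, there is an $L$ such that $\Delta(A_n)\le\Delta^L(A_n)+3\epsilon$ for all large $n$. The same argument will apply to the limit.

Call $I$ *signed* if $B_n'-\lambda$ does not change sign on $I$. Its *error* is the amount, if any, by which $H_\lambda(I)$ has the opposite sign.

Let $I$ be signed and lie outside $(-L_0,L_0)$, with length $l$ and with its far end at distance $R$ from 0. On the outer half of $I$ we have $|B_n''|\ge R/(2C)$. The error is therefore at most

$$Q(1+R)^{1/8}(l^{1/3}+l)-Rl^2/(16C)+o(1).$$

For large $R$ the first two terms have a negative sum if $l\ge R^{-1/2}$, and otherwise their sum is at most $O(R^{-1/24})$. Choose $L_1\ge L_0$ so that, for large $n$, every signed interval outside $(-L_1,L_1)$ has error at most $\epsilon$. By (4.9) we may next choose $\lambda_0$ so that, for $\lambda<\lambda_0$, we have $B_n'>\lambda$ on $[-L_1,L_1]$ and each subinterval of it has error at most $\epsilon$. Finally choose $L\ge L_1$ so that $B_n'<\lambda_0$ outside $[-L,L]$.

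If $\lambda<\lambda_0$, the set $\{B_n'>\lambda\}$ is an interval. Either $I_1$ or $I_3$ misses it, or $I_2$ lies within it. Cutting that member of the triple at $\pm L_1$ shows that the minimum in (3.1) is at most $3\epsilon$.

If $\lambda\ge\lambda_0$, the minimum is at most $\epsilon$ unless both $I_1$ and $I_3$ meet $[-L,L]$. In that case $I_2\subset[-L,L]$, and trimming $I_1$ and $I_3$ to $[-L,L]$ lowers the minimum by at most $\epsilon$. □

**Proof of Theorems 2.1 and 3.1.** The last sentence of Theorem 3.1 is deferred to the next proof. Put $T_n=G^{-1}\circ F_n$, $\bar F_n=\bar G\circ T_n$ and $\bar f_n=\bar F_n'$, so that $\widehat F=\bar F_n+M\circ T_n$. The map $\bar G\circ G^{-1}$ tends to the identity in $C^3$ on compact subsets of $(0,1)$. Differentiating twice gives, uniformly on $\mathscr I$,

$$\bar f_n'(x)-\bar f'(x)=b\big[\Psi''\{(x-x_0)/b\}+o_p(1)\big].\tag{4.10}$$

The left side vanishes unless $|x-x_0|\le Cb$.

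For $z_n+\eta y$ in any bounded set, the process $\eta^{-3}M(z_n+\eta y)$ satisfies (4.9) with $Q=O_p(1)$ and remainder $o_p(1)$. When $R>n^{1/200}$ this follows from (4.2), which bounds its increments by $C(l\log n)^{1/2}+o(1)$. When $R\le n^{1/200}$ it follows from (4.7), since with probability one the Hölder-$\frac13$ seminorm of $W$ on $[j,j+1]$ is $O\{(1+|j|)^{1/8}\}$.

*Parts* (a) *and* (b). For $x_n+\eta y\in\mathscr I$ define

$$B_n(y)=\eta^{-3}\{\bar F_n(x_n+\eta y)-\bar F_n(x_n)-\eta y\bar f_n(x_n)\},$$

$$W_n(y)=\eta^{-3}\big[M\{T_n(x_n+\eta y)\}-M\{T_n(x_n)\}\big].$$

Adding a linear function does not change (3.1), so $\Delta_n/\eta^3=\Delta(B_n+W_n)$.

In case (a), the inequality $|x-x_0|\le Cb$ implies $b=o_p(\eta+|x-x_n|)$. Hence (4.10) contributes only $o_p(1+|y|)$ to $B_n''(y)$. In case (b) it contributes $c\Psi''\{(y+d_n)/c\}+o_p(1)$, where $d_n=(x_n^\circ-x_0)/\eta$ is independent of $W$ and converges in distribution to $d$. In both cases (4.1) shows that the rest of $B_n''(y)$ tends to $f''(x_0)y$, and that (4.8) holds with probability tending to 1.

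In both cases, too, $T_n(x_n)=z_n+o_p(\eta)$, and $T_n'\to T'$ uniformly on $\mathscr I$. Since $g(z_0)T'(x_0)=f(x_0)$, it follows from (4.7), after rescaling $W$, that $W_n-f(x_0)^{1/2}W\to0$ in probability, uniformly on compact sets. Moreover $W_n$ inherits (4.9).

By passing to subsequences and using Skorokhod's representation, we may treat these statements as holding along each sample path, with $Q$ bounded. Lemma 4.4 gives $\Delta_n/\eta^3\to\Delta(A)$. Here $A=A_{c,d}$ in case (b), and in case (a) the term in $\Psi$ is omitted.

For the bandwidth test take $h=\eta u$ and $x=x_n+\eta y\in\mathscr I=[x_-,x_+]$. With integrals taken over the domain of $B_n$,

$$\begin{aligned}\eta^{-1}\hat f'(x\,|\,h)={}&\int K_u(y-t)B_n''(t)\,dt+\int K_u'(y-t)\,dW_n(t)\\&+\eta^{-1}\{\bar f_n(x_-)K_h(x-x_-)-\bar f_n(x_+)K_h(x-x_+)\}.\end{aligned}\tag{4.11}$$

For large $|y|$, (4.8) shows that the first term has the sign of $-y$ and magnitude at least $|y|/C$. Integration by parts against $W_n(t)-W_n(y)$ and (4.9) show that the second is $O\{(1+|y|)^{1/8}\}$. Each boundary term either has the sign of $-y$ or is exponentially small. Hence $\hat f'$ has no zero with $|y|\ge L$, for some $L$ not depending on $n$. It has none outside $\mathscr I$ either.

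On $[-L,L]$, (4.11) converges in $C^1$ to $(K_u*A)''$, which likewise has no zero outside $[-L,L]$. Given $d$, this limit is a smooth Gaussian process with constant positive variance. By Bulinskaya's lemma (see Azaïs and Wschebor, 2009), a $C^1$ process with bounded one-dimensional densities almost surely has no multiple zero. So the number of zeros converges, and

$$P(\hat h_{\rm crit}>\eta u)\to P\{(K_u*A)''\text{ has more than one zero}\}.$$

This proves (b). In case (a) the limits do not involve the dependence, and independent data are a special case of (A). The limits are thus $2C(F)Z$ and $C'(F)Z'$. This proves (a) and Theorem 2.1.

*Part* (c). We have $|T_n(x_0+by)-z_n|\le Cb(1+|y|)$ with probability tending to 1. The bound (4.9) for $M$ therefore gives, uniformly in $y$,

$$b^{-3}\big|M\{T_n(x_0+by)\}-M(z_n)\big|=O_p\{(\eta/b)^{15/8}(1+|y|)^{9/8}\}.$$

By (4.1) and (4.10), $b^{-1}\bar f_n'(x_0+by)$ tends to $\Theta''(y)$ uniformly on compact sets, and is bounded by $C(1+|y|)$. So, up to a linear function, $b^{-3}\widehat F(x_0+by)\to\Theta(y)$ uniformly on compact sets. By the analogue of (4.11), for each $u>0$,

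$$b^{-1}\hat f'(x_0+by\,|\,bu)\to(K_u*\Theta'')(y).$$

By (3.3), the minimum of $\Theta'$ on $[y_1,y_2]$ is less than its values at both ends. Taking $\lambda$ in between shows that $\Delta^L(\Theta)>0$ for large $L$. Also, for small $u$, $K_u*\Theta''$ is negative at $y_1$ and positive at $y_2$. Hence, with probability tending to 1, $\Delta_n\ge b^3/C$ and $\hat h_{\rm crit}>bu$. □

**Proof of Theorem 2.2.** We may suppose $G=\Phi$. The Wold decomposition puts $\xi_i$ in the form (A), with $Y_i=V_i+\sum a_j\varepsilon_{i-j}$ and $\varepsilon_i\sim N(0,s^2)$, $s>0$. The Gaussian sequences $V_i$ and $Y_i$ have covariances tending to zero. In particular $\{V_i\}$ is ergodic, and (2.1) holds.

We claim that for each $\epsilon>0$ there is a $z_*$ such that, with probability at least $1-\epsilon$,

$$|(\log\bar g)'(z)+z|\le\epsilon|z|\quad\text{for }z_*\le|z|\le(\tfrac32\log n)^{1/2}.\tag{4.12}$$

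Put $v=1-s^2=\operatorname{var}Y_i$. If $v=0$ the claim is trivial. Otherwise fix a small $\gamma>0$, and let $z$ be a large positive integer with $z^2\le2\log n$; negative $z$ are treated in the same way. By Markov's inequality, $\bar g(z)\le\phi(z)e^{\gamma z^2}$ except with probability $e^{-\gamma z^2}$.

For a lower bound, let $\hat\pi$ be the proportion of the $Y_i$ within distance 1 of $vz$. Its mean satisfies $\pi\ge C^{-1}e^{-vz^2/2}\ge(Cn)^{-1}$. At all but finitely many lags the correlation of $Y$ is at most $\gamma^2$ in absolute value. At those lags the bivariate density, on the relevant square, is at most $2e^{2\gamma^2z^2}$ times the product of the marginals. Thus $E\hat\pi^2\le C\pi^2e^{2\gamma^2z^2}$, and the Paley–Zygmund inequality gives

$$P(\hat\pi\ge\pi/2)\ge C^{-1}e^{-2\gamma^2z^2}.$$

Represent the $Y_i$ as linear functionals, of norm at most 1, of a standard normal vector. Such a vector is at distance $t$ or more from a set $\mathscr A$ with probability at most $e^{-t^2/4}/P(\mathscr A)$ (Maurey, 1991). Take $t=4\gamma z$. Except with probability $Ce^{-2\gamma^2z^2}$, a proportion at least $\pi/2$ of the $Y_i$ then lie within $5\gamma z$ of $vz$. In that case

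$$\log\bar g(z)\ge-\tfrac12vz^2-\frac{(s^2+5\gamma)^2z^2}{2s^2}-C=-\tfrac12z^2-O(\gamma)z^2.$$

The exceptional probabilities are summable in $z$. So, with probability close to 1, $\log\bar g(z)=-\frac12z^2+O(\gamma)z^2$ at all sufficiently large integers in the range. The function $\log\bar g(z)+z^2/(2s^2)$ is convex. Comparing its derivative with chords of length about $\gamma^{1/2}|z|$ bounds the left side of (4.12) by $O(\gamma^{1/2})|z|$. This proves the claim.

Choose $\mathscr I$ to contain $\{|T|\le z_*\}$, and so large that the ratio in (2.4) exceeds half its lower limit outside $\mathscr I$. Put $\mathscr I_n=\{|T|\le(\frac32\log n)^{1/2}\}$. The empirical mass outside $\mathscr I_n$ is $O_p(n^{-3/4})$, so by (3.1) confining the intervals to $\mathscr I_n$ changes the excess mass by $o_p(\eta^3)$.

Writing $z=T(x)$, we have

$$\frac{d\log\bar f}{dz}=\frac{f'(x)\phi(z)}{f(x)^2}+(\log\bar g)'(z)+z.$$

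Outside $\mathscr I$ the first term has the sign of $-z$, and by (2.4) its magnitude is at least $|z|/C$. Take $\epsilon$ small in (4.12). On each component of $\mathscr I_n\setminus\mathscr I$, the density $\bar f$ is then monotone in the same sense as $f$. Since $\bar g$ is bounded, $|d\log\bar f/d\bar F|\ge1/C$ there.

If $I$ lies in such a component, $\lambda>0$, and $\bar f-\lambda$ does not change sign on $I$, it follows that

$$\big|\bar F(I)-\lambda|I|\big|=\int_I|1-\lambda/\bar f|\,d\bar F\ge\bar F(I)^2/C.$$

By (4.2) the error of $I$, on the original scale, is $O\{(n^{-1}\log n)^{2/3}\}=o(\eta^3)$. Outside a compact set, the proof of Lemma 4.4 uses only such error bounds and the monotonicity of $B_n'$. It therefore applies on $\mathscr I_n$, with the same limit as on $\mathscr I$.

As $\epsilon$ is arbitrary, this proves Theorem 2.2. Since $F_n=F$ outside $\mathscr I$, it also proves parts (a) and (b) of Theorem 3.1 for $2D(\widehat F)$. Part (c) follows from $2D(\widehat F)\ge\Delta_n$. □

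**Proof of Theorem 2.3.** With probability one, (4.1) and (4.2) hold for all large $n$. Then $\{x\in\mathscr I:\bar f(x)>\lambda\}$ is an interval, so in (3.1) either $I_1$ or $I_3$ misses it, or $I_2$ lies within it. If that member $I$ of the triple has length $l$, then (4.1) gives $\int_I|\bar f-\lambda|\ge l^3/C$. Hence

$$\Delta_n\le\sup_{l\ge0}\{C(ln^{-1}\log n)^{1/2}+Cn^{-1}\log n-l^3/C\}=O\{(n^{-1}\log n)^{3/5}\}.$$

For the example, let the $\varepsilon_i$ be standard normal and put $\theta_k=2^{-k-2}$. Integers $n_k$, with $\theta_kn_k$ also an integer, will be chosen inductively and will increase rapidly. For each $k\ge1$, an alarm of type $k$ sounds at each time with probability $1/n_k$, independently of everything else. A time is *$k$-active* if such an alarm sounded at one of the preceding $\theta_kn_k$ times.

Put $Y_i^{(0)}=0$. Let $Y_i^{(k)}=Y_i^{(k-1)}$ unless $i$ is $k$-active, in which case $Y_i^{(k)}=y_k(t)$, where $t<i$ is the time of the latest alarm of type $k$. We shall define $y_k(t)$ so that $Y^{(k)}$ is stationary, finitely dependent and bounded by $\frac12-\theta_k$. As $\sum_{k\ge1}\theta_k=\frac14$, the limit $Y_i$ exists by the Borel–Cantelli lemma.

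The series $\xi_i=\varepsilon_i+Y_i$ is ergodic, being a stationary function of an independent sequence. It has the form (A), with $V_i$ the history of the alarms. A standard normal density convolved with a law on $[-\frac12,\frac12]$ has second logarithmic derivative at most $-\frac34$, and its mode lies in the convex hull of the support of that law. So (2.1) and (2.3) hold with $F=G$ and $\mathscr I=[-1,1]$.

To define $y_k(t)$, let $\tilde g$ be the density of $\varepsilon_i+Y_i^{(k-1)}$. By the implicit function theorem its mode has a neighbourhood $\mathscr N\subset(-\frac12,\frac12)$, not depending on $n_k$, on which the equation

$$(1-\theta_k)\tilde g'(x)+\theta_k\phi'(x-y)=0\tag{4.13}$$

has a solution $y(x)$ bounded by $\frac12-\theta_k$. Write $n=n_k$ and $\ell=(n^{-1}\log n)^{1/5}$, and let $a\in(0,1)$ be a small constant. Place $\lceil n^{1/6}\rceil$ disjoint intervals of length $a\ell$ in $\mathscr N$. Let $S$ be the set of times in $(t-\frac12n,t]$ that are not active for any type less than $k$. Let $I_2$ be the interval in which the number of $\varepsilon_j$, $j\in S$, falls furthest below its mean given $S$. With $x$ the midpoint of $I_2$, put $y_k(t)=y(x)$.

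Consider $\varepsilon_i+Y_i^{(k)}$ for $1\le i\le n$. With probability bounded away from zero, exactly one alarm of type $k$ sounds in $(-n,n]$, and at a time $t\in[\frac12n,\frac34n]$. Condition on this. As $n\to\infty$ with $k$ fixed, the following statements hold with probability tending to 1, for constants $C_1,C_2>0$ not depending on $k$ or $a$.

First, $S$ has at least $n/4$ elements, and $Y_j^{(k)}=0$ for $j\in S$. By the normal approximation to moderate binomial deviations, each count falls short of its mean by $2C_1(na\ell\log n)^{1/2}$ or more with probability at least $n^{-1/12}$, if $C_1$ is small. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so one of them, and hence the count in $I_2$, has such a shortfall. Given the alarms and $\{\varepsilon_j:j\in S\}$, the interval $I_2$ is fixed, and the remaining terms of $nM(I_2)$ form a martingale with variance $O(n\ell)$. Therefore

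$$M(I_2)\le-C_1a^{1/2}\ell^3.$$

Secondly, $Y^{(k-1)}$ is finitely dependent, so the contribution to $\bar g'$ from times that are not $k$-active is $(1-\theta_k)\tilde g'+O_p(n^{-1/2})$, uniformly on $\mathscr N$. By (4.13), $\bar g'(x)=O_p(n^{-1/2})$. Let $I_1$ and $I_3$ be the intervals of length $\ell$ adjoining $I_2$. Then $|\bar g-\bar g(x)|\le C_2\ell^2$ on all three intervals. By (4.2), $|M(I_1)|$ and $|M(I_3)|$ are at most $C_2\ell^3$.

Taking $\lambda=\bar g(x)-(2C_2+1)\ell^2$, we obtain

$$H_\lambda(I_1),\,H_\lambda(I_3)\ge\ell^3,\qquad-H_\lambda(I_2)\ge\{C_1a^{1/2}-(3C_2+1)a\}\ell^3\ge a\ell^3$$

if $a$ is small. Choose $n_k$ so large that $\Delta_n\ge a\ell^3$ with conditional probability at least $\frac12$.

Finally, the event that no time in $[1,n_k]$ is active for a type greater than $k$ is independent of all the above. Its probability is at least $1-\sum_{j>k}(\theta_j+n_k/n_j)\ge\frac12$, and on it $Y_i=Y_i^{(k)}$ throughout the sample. This proves the theorem, with $a/2$ in place of $a$. □

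**Proof of Theorem 3.2.** We use the Wold decomposition again. By (4.1),

$$x_n-x_0=\{1+o_p(1)\}\,\bar f'(x_0)/|f''(x_0)|.$$

Since $\bar f=f\cdot\{(\bar g/\phi)\circ T\}$ and $f'(x_0)=0$,

$$\bar f'(x_0)=\frac{f(x_0)^2}{\phi(z_0)}\,\frac1n\sum_{i\le n}\omega(Y_i),\qquad\omega(y)=\frac{\partial}{\partial z}\,\frac{q(z-y)}{\phi(z)}\Big|_{z=z_0}.$$

Differentiating the identities $Eq(z-Y_i)=\phi(z)$ and $E\{Y_iq(z-Y_i)\}=vz\phi(z)$, after division by $\phi(z)$, gives $E\omega(Y_i)=0$ and $E\{Y_i\omega(Y_i)\}=v$. So $\omega(Y_i)-Y_i$ has Hermite rank at least 2. As in Taqqu (1975), the variance of its sample mean is at most $Cn^{-1}\sum_{0\le k<n}\operatorname{cov}(Y_0,Y_k)^2$. This is $o(n^{-\alpha})$, because $\operatorname{cov}(Y_0,Y_k)=r_k-s^2a_k$ for $k\ge1$ and $\sum a_k^2<\infty$.

The sample means of the $Y_i$ and the $\xi_i$ differ by $O_p(n^{-1/2})$. The latter is normal, with variance asymptotic to $2\beta n^{-\alpha}/\{(1-\alpha)(2-\alpha)\}$. This proves (3.4).

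For the last part choose $\mu=\mu_n>0$ with $b=o(\mu)$ and $\mu=o(n^{-\alpha/2})$, and put $F_n^\dagger=\Phi(T_n-\mu)$. The derivative of its density has the sign of $f_n'+\mu f_nT_n'$, where $f_n=F_n'$. This is positive on $|x-x_0|\le Cb$. Elsewhere it equals $f'+\mu fT'$, which is also positive on $|x-x_0|\le Cb$ and has exactly one zero in $\mathscr I$. So the density is unimodal on $\mathscr I$.

Under $F_n^\dagger$ the observations are $F_n^{-1}\{\Phi(\xi_i+\mu)\}$. The total variation distance is therefore at most $\mu(\mathbf 1^{\rm T}\Sigma^{-1}\mathbf 1)^{1/2}$, where $\Sigma$ is the covariance matrix of $\xi_1,\ldots,\xi_n$. For any real $c_1,\ldots,c_n$, Parseval's identity, the Cauchy–Schwarz inequality and the spectral bound give

$$\Big(\sum c_j\Big)^2\le C\operatorname{var}\Big(\sum c_j\xi_j\Big)\int_{-\pi}^{\pi}\min(n^2,t^{-2})\,|t|^{1-\alpha}\,dt\le Cn^\alpha\operatorname{var}\Big(\sum c_j\xi_j\Big).$$

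Hence $\mathbf 1^{\rm T}\Sigma^{-1}\mathbf 1\le Cn^\alpha$, and the distance tends to zero. □
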